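# The Minimax Risk of Ranking Aggregation under Stochastic Transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Kemeny aggregation* summarizes a distribution over rankings of $n$ items by a median ranking, to be learned from $N$ independent observations. For stochastically transitive distributions whose pairwise probabilities are at distance at least $h$ from $1/2$, Korba, Clémençon and Sibony (2017) proved exponential upper and lower bounds on the excess risk. These bounds have different exponents and different dependence on $n$, and the case of small $h$ was left open. We determine the minimax risk for all $n$, $N$ and $h$ up to an absolute constant. We also show that, as $Nh^2\to\infty$, it is equivalent to $\binom n2(1-4h^2)^{\lceil N/2\rceil}/\sqrt{2\pi N}$, uniformly in $n$. Both results are attained by randomized estimators that run in polynomial time.

## 1 INTRODUCTION

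*Ranking aggregation* asks for one ordering of a set of items that represents the orderings expressed by a population, such as voters or search engines. The rule of Kemeny (1959) selects a ranking with the fewest pairwise disagreements on average. Usually only a sample of the population is observed, and one would like to know how much is lost as a result.

Two kinds of statistical models have been studied. In the first, the noise has a prescribed structure. Examples are the Mallows model (see Caragiannis et al., 2013) and noisy sorting, where comparisons of different pairs are independent (see Braverman and Mossel, 2008; Mao et al., 2018). In the second, due to Korba et al. (2017), whole rankings are drawn from an unknown distribution, and the comparisons within a ranking may depend on each other in any way. Korba et al. proved that empirical Kemeny medians have excess risk $O(n^2/\sqrt N)$, and that convergence is exponential under stochastic transitivity and a low noise condition.

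Later work on this model builds on those bounds (see Clémençon et al., 2018; Achab et al., 2019; Clémençon and Irurozki, 2026), and we know of no sharper ones in the low noise case. Recent advances concern other regimes. Carmel and Krauthgamer (2026) show that $O(\epsilon^{-2})$ sampled rankings yield a $(1+\epsilon)$-approximate median with constant probability, whatever $n$ is. Yang and Yuan (2026) find local minimax constants for linear stochastic optimization, in fixed dimension and on neighbourhoods of radius $O(N^{-1/2})$. On the computational side, the approximation scheme of Kenyon-Mathieu and Schudy (2007) is not polynomial in the inverse accuracy, so it does not give the statistical rate in time polynomial in $N$.

This paper identifies the minimax risk under stochastic transitivity. The benchmark is the risk of settling each pair by its own majority vote, which need not produce a ranking. General methods turn such a tournament into a ranking, but they may multiply the number of wrong pairs by a constant (Coppersmith et al., 2006; Ailon and Mohri, 2008). The new errors may also fall on pairs with large margins, where they are expensive. We show that both losses can be avoided. When $Nh^2$ is large, returning a ranking costs only a factor $1+o(1)$ over the benchmark, for any number of items and any dependence between pairs. A simpler estimator, with no tuning parameter, is optimal up to a constant at every noise level, including $h=0$.

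Section 2 fixes the framework and recalls the known bounds. Section 3 states the main theorem, and Section 4 describes the estimators that attain it. The proofs are in the Appendix.

## 2 BACKGROUND

A ranking of $n\ge2$ items is a permutation $\sigma\in\mathfrak S_n$, where $\sigma(i)$ is the rank of item $i$. We put $M=\binom n2$ and $x_+=\max(x,0)$, and write $\delta_\sigma$ for the Dirac mass at $\sigma$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

### 2.1 Statistical Framework

We observe independent rankings $\Sigma_1,\dots,\Sigma_N$ with law $P$. The Kendall distance $d_\tau$ counts the pairs on which two rankings disagree. The risk of $\sigma$ is $L(\sigma)=\mathbb E\,d_\tau(\Sigma_1,\sigma)$, and its minimum is $L^*$. An *empirical Kemeny median* is a minimizer of $\sum_l d_\tau(\Sigma_l,\sigma)$. Let $p_{i,j}=\mathbb P\{\Sigma_1(i)<\Sigma_1(j)\}$.

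**Definition 1** *The law $P$ is stochastically transitive if $p_{i,j}\ge1/2$ and $p_{j,k}\ge1/2$ imply $p_{i,k}\ge1/2$ for all distinct $i,j,k$. For $0\le h<1/2$, we denote by $\mathcal P(h)$ the set of stochastically transitive laws with $\min_{i<j}|p_{i,j}-1/2|\ge h$.*

By Theorem 5 of Korba et al. (2017), such a law has a median $\sigma^*$ with $p_{i,j}\ge1/2$ whenever $\sigma^*(i)<\sigma^*(j)$, and
$$L(\sigma)-L^*=\sum_{i<j}|2p_{i,j}-1|\;\mathbb I\{\sigma\text{ and }\sigma^*\text{ disagree on }\{i,j\}\}.\tag{1}$$
We study the minimax risk
$$\mathcal R_{n,N}(h)=\inf_{\sigma_N}\sup_{P\in\mathcal P(h)}\mathbb E[L(\sigma_N)-L^*],$$
where the infimum is over all estimators with values in $\mathfrak S_n$, possibly randomized.

For $h>0$, Propositions 14 and 15 of Korba et al. (2017) give the lower and upper bounds
$$\frac h4e^{-\beta_hN}\qquad\text{and}\qquad\frac{M^2}{2}e^{-\alpha_hN},\tag{2}$$
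where $\alpha_h=\frac12\log\frac1{1-4h^2}$ and $\beta_h=2h\log\frac{1+2h}{1-2h}\ge2\alpha_h$. They leave open the improvement of the lower bound as $h\to0$.

### 2.2 Connection to a Single Majority Vote

Let $S$ be a sum of $N$ independent signs with mean $\nu\in[0,1]$, and set
$$b_N(\nu)=\mathbb P\{S<0\}+\tfrac12\mathbb P\{S=0\},\qquad r_N(h)=\max_{2h\le\nu\le1}\nu\,b_N(\nu).$$
Thus $r_N(h)$ is the worst excess risk of a majority vote on one pair.

For even $N$ we have $b_N=b_{N-1}$, because the last sign is uniform given $S=0$. The following binomial estimate is of a classical kind (see Bahadur, 1960). We include a proof because we need it uniformly in $h$.

**Lemma 2** *For all $N\geq 1$ and $0\le h<1/2$, we have $r_N(h)\asymp(1-4h^2)^{\lceil N/2\rceil}/\sqrt N$. If $Nh^2\ge1$, then*
$$r_N(h)=\Big(1+O\Big(\frac1{Nh^2}\Big)\Big)\frac{(1-4h^2)^{\lceil N/2\rceil}}{\sqrt{2\pi N}}.$$

## 3 OPTIMALITY

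The main result compares the aggregation of $n$ items with $M$ separate majority votes.

**Theorem 3** *There is an absolute constant $C$ such that, for all $n\ge2$, $N\ge1$ and $0\le h<1/2$,*
$$\binom n2r_N(h)\;\le\;\mathcal R_{n,N}(h)\;\le\;\Big(1+\frac{C}{(1+Nh^2)^{1/3}}\Big)\binom n2r_N(h).$$
*The upper bound is attained by an estimator whose expected running time is polynomial in $n$, $N$ and $\log\frac1{1-2h}$. In particular, $\mathcal R_{n,N}(h)\asymp n^2(1-4h^2)^{\lceil N/2\rceil}/\sqrt N$ throughout, and*
$$\mathcal R_{n,N}(h)\sim\binom n2\frac{(1-4h^2)^{\lceil N/2\rceil}}{\sqrt{2\pi N}}\qquad\text{as }Nh^2\to\infty,\text{ uniformly in }n.$$

The correct exponent in (2) is therefore $\alpha_h$, and the upper bound there is too large by a factor of at least $cn^2\sqrt N$. For $h=O(N^{-1/2})$ and $N$ large, the minimax risk is of order $n^2/\sqrt N$, which answers the question about small $h$. The lower bound is a two-point argument, and most of the work lies in the upper bound.

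**Remark 4** (Arbitrary distributions) Proposition 9 of Korba et al. (2017) bounds the expected excess risk of empirical medians by $M/\sqrt N$ for every $P$. The accompanying lower bound, $1/(16e\sqrt N)$, does not grow with $n$. Theorem 3 with $h=0$ shows that the order $n^2/\sqrt N$ is correct.

**Remark 5** (The correction cannot be removed) The lower bound is an equality for $n=2$, by majority vote, and for $N\le2$, by returning $\Sigma_1$. It is strict for $N=3$, for every $n\ge3$ and every $h$, as shown in the Appendix.

## 4 EMPIRICAL CONSENSUS

We now describe the estimators, starting with those that are optimal up to a constant.

### 4.1 Optimal Rates at Every Noise Level

Empirical medians achieve the optimal order. That order is therefore unchanged if only deterministic estimators are allowed.

**Proposition 6** *For every $P\in\mathcal P(h)$, any empirical Kemeny median $\widehat\sigma_N$ satisfies $\mathbb E[L(\widehat\sigma_N)-L^*]\le CMr_N(h)$.*

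Empirical medians are NP-hard to compute in general. Korba et al. (2017) suggest the Copeland method instead, which sorts the items by their number of majority victories. It can be far from optimal.

**Remark 7** (Copeland method) Take three blocks of items $B_1,B_2,B_3$, of sizes $m,m,4m$, each with a fixed internal order. With probability $2h$, arrange the blocks as $123$. Otherwise, draw their order from $\frac12\mathrm{Unif}+\frac14\delta_{123}+\frac14\delta_{312}$. For $h>0$ this law is in $\mathcal P(h)$. The margin $2p_{i,j}-1$ is at least $1/2$ between $B_1$ and $B_2$, and equals $2h$ between either of them and $B_3$.

Let $h=N^{-1/2}$ and $N\to\infty$. The two comparisons with $B_3$ have limiting correlation $2/3$. By the central limit theorem, with probability bounded away from zero, $B_2$ beats $B_3$ and $B_3$ beats $B_1$. The Copeland method then puts all of $B_2$ before $B_1$. Its expected excess risk is thus at least $cn^2$, whereas the minimax risk is of order $n^2/\sqrt N$.

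We repair the Copeland ranking by random exchanges. From now on $N$ is odd; if it is even, the last observation is discarded. Let
$$X^l_{i,j}=\mathrm{sgn}(\Sigma_l(j)-\Sigma_l(i)),\qquad S_{i,j}=\sum_{l=1}^NX^l_{i,j}.$$
In the *majority tournament* $T$, item $i$ beats item $j$ when $S_{i,j}>0$. Given an initial tournament $T_0$ and a speed $\gamma>0$, the *exchange procedure* is the following.

1. Let $\sigma_0$ sort the items by increasing number of defeats in $T_0$, with ties broken arbitrarily.
2. Run a continuous-time Markov chain $(\sigma_s)_{0\le s\le1}$ from $\sigma_0$. In state $\sigma$, each pair $\{i,j\}$ that $\sigma$ orders against $T$ exchanges its two ranks at rate
$$\frac{\phi_{i,j}}{|\sigma(i)-\sigma(j)|},\qquad\text{where }\phi_{i,j}=\gamma\,(|S_{i,j}|-1)^4.$$
3. Return $\sigma_\zeta$, where $\zeta$ is an independent uniform time in $[0,1]$.

Rates inversely proportional to distance appear in the *harmonic sorter* of Olesker-Taylor (2025). Gavenčiak et al. (2018) analyse random exchanges under independent comparison errors. Here the errors are persistent and dependent, and we weight the rates by the strength of each majority.

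**Proposition 8** *The exchange procedure with $T_0=T$ and $\gamma=N^{-2}$ satisfies $\mathbb E[L(\sigma_\zeta)-L^*]\le CMr_N(h)$, for every $0\le h<1/2$ and every $P\in\mathcal P(h)$.*

This estimator does not use $h$. It reaches the rate $n^2/\sqrt N$ under stochastic transitivity alone, with no logarithmic factor.

### 4.2 The Exact Constant in Low Noise

The proof will show that the exchange procedure loses almost nothing when few votes are close. Samples with many close votes are rare, but they can carry a fixed share of the risk. In such samples the close votes are mostly positively correlated, once they are oriented according to $\sigma^*$. We therefore decide them together.

Suppose that $t=2h\sqrt N\ge512$, and set
$$\theta=\operatorname{artanh}(2h),\quad\varepsilon=t^{-2/3},\quad k=2h\varepsilon N,\quad K=e^{2\theta k},\quad u=(n\varepsilon^2/K)^2.\tag{3}$$
Let $U$ be the set of pairs with $|S_{i,j}|\le k$. The *aligned tournament* is defined in two cases.

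- If $|U|<u$, it is $T$.
- If $|U|\ge u$, draw a pair $e_0$ uniformly from $U$, and reverse every observed ranking that is in the minority on $e_0$. Orient the pairs of $U$ by the majority of this modified sample, and all other pairs as in $T$.

The modified sample is used for nothing else. In particular, Step 2 still uses the original $T$ and $S_{i,j}$.

**Proposition 9** *Suppose that $t\ge512$. The exchange procedure with $T_0$ the aligned tournament and $\gamma=\theta^2/N$ satisfies, for every $P\in\mathcal P(h)$,*
$$\mathbb E[L(\sigma_\zeta)-L^*]\le(1+Ct^{-2/3})\,Mr_N(h).$$

We have not tried to optimize the numerical constants.

### 4.3 Computational Issues

The tournaments and $\sigma_0$ take $O(n^2N)$ operations. To simulate the chain, propose each pair of positions $\{y,y'\}$ at rate $\gamma N^4/|y-y'|$. If the two items $i,j$ in these positions are ordered against $T$, exchange them with probability $(|S_{i,j}|-1)^4/N^4$. The expected number of proposals is $O(N^2n\log n)$ in Proposition 8 and $O(\theta^2N^3n\log n)$ in Proposition 9.

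Transitivity cannot simply be dropped. Suppose that a polynomial-time estimator had expected excess risk $O(n^2/\sqrt N)$ for every $P$. Apply it to the uniform law on four given rankings, where every nonzero excess risk is at least $1/4$. With $N=O(n^4)$, it would return an exact median with probability at least $3/4$. That problem is NP-hard (Dwork et al., 2001), so we would have $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 CONCLUSION

Under stochastic transitivity, learning a Kemeny median has the same minimax risk as $\binom n2$ majority votes. This holds up to a constant in all regimes, and up to a factor tending to one as $Nh^2\to\infty$. Both statements are achieved in polynomial time. We do not determine the exact constant when $Nh^2$ stays bounded, nor whether the constant of Theorem 3 can be reached without knowing $h$.

## APPENDIX - PROOFS

### Proof of Lemma 2

Since $b_N=b_{N-1}$ for even $N$, we may assume that $N=2m_0-1$ is odd. Let $0<\nu<1$ and $\vartheta=\operatorname{artanh}\nu$, so that
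$$\mathbb P_\nu\{S=s\}=\mathbb P_0\{S=s\}\,e^{\vartheta s}/\cosh^N\vartheta.\tag{4}$$
The largest atom of $S$ under $\mathbb P_0$ is $q_N=\mathbb P_0\{S=1\}=\sqrt{2/(\pi N)}\,(1+O(1/N))$. For integers $m\ge0$,
$$w_m:=\frac{\mathbb P_0\{S=-1-2m\}}{q_N}=\prod_{l=1}^m\frac{m_0-l}{m_0+l}\ge1-\frac{2m(m+1)}N.$$
Let $Y$ be geometric, with $\mathbb P\{Y=m\}=(1-e^{-2\vartheta})e^{-2\vartheta m}$, and put $\kappa=\mathbb E\,w_Y\le1$. Summing (4) over $s<0$ gives
$$b_N(\nu)=\frac{\kappa\,q_N}{2\sinh\vartheta\cosh^N\vartheta},\qquad\text{that is,}\qquad\nu b_N(\nu)=\frac{\kappa\,q_N}2(1-\nu^2)^{m_0}.\tag{5}$$

We bound $\kappa$ from below in two ways. Since $\mathbb E[Y(Y+1)]=1/(2\sinh^2\vartheta)$, we have $\kappa\ge1-1/(N\nu^2)$. Since $w_m\ge1/2$ for $m\le\sqrt{N/8}$, we also have $\kappa\ge\frac12(1-e^{-\nu\sqrt{N/2}})$. In particular, $\kappa\ge c$ when $\nu\sqrt N\ge1/2$.

The upper bounds of the lemma follow from (5) and $\kappa\le1$. For the lower bounds, take $\nu=\max\{2h,1/(2\sqrt N)\}$, and note that $(1-\frac1{4N})^{m_0}\ge\frac34$. ∎

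### Notation and Tail Bounds

Until the end of the proof of Proposition 9, $N$ is odd and $P\in\mathcal P(h)$ is fixed. We label the items so that $\sigma^*$ is the identity. A pair $e=(i,j)$ always has $i<j$, and its margin is $\mu_e=2p_{i,j}-1\ge2h$. If $I(\sigma)$ denotes the set of pairs inverted by $\sigma$, then (1) reads
$$L(\sigma)-L^*=\sum_{e\in I(\sigma)}\mu_e.$$

Define
$$\mu=\max\Big\{2h,\frac1{2\sqrt N}\Big\},\quad t=\mu\sqrt N,\quad\theta=\operatorname{artanh}\mu,\quad\Lambda=N\log\cosh\theta,\quad b=b_N(\mu).$$
This agrees with the notation of Section 4.2 where that applies. We have $t\ge1/2$ and $\mu b\le r_N(h)$. Concavity of $\tanh$ on $[0,\infty)$ and (5) give
$$\mu\le\theta\le\frac\mu{1-\mu^2},\qquad\frac{t^2}2\le\frac{N\mu\theta}2\le\Lambda\le\frac{N\theta^2}2,\qquad b\asymp\frac{e^{-\Lambda}}{t\cosh\theta}.\tag{6}$$
If $\mu\le1/2$, then also $\theta\le2\mu$ and $\Lambda\le t^2$.

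**Lemma 10** *The following hold for every pair $e$.*

*(i) For every real $x$, $\mathbb P\{S_e\le x\}\le Cb\,e^{\theta(x+1)}$.*

*(ii) We have $\mu_e\le4\mu+2(S_e)_+/N+\xi_e$, where $\xi_e\ge0$ and $\mathbb E\,\xi_e\le C\mu b/t$.*

*Proof.* (i) If $\mu_e\ge\mu$, stochastic monotonicity and (4) bound the probability by
$$q_Ne^{-\Lambda}\sum_{s\le x,\ s\text{ odd}}e^{\theta s}\le\frac{q_Ne^{-\Lambda}}{2\sinh\theta}\,e^{\theta(x+1)},$$
and (5) concludes. If $\mu_e<\mu$, then $t=1/2$, so $\Lambda\le1/4$ and $b\ge c$. Since $\mu_e\ge0$, Markov's inequality for $e^{-\theta S_e}$ gives the bound $e^{\Lambda+\theta x}$, which suffices.

(ii) Take $\xi_e=\mu_e\,\mathbb I\{\mu_e>4\mu,\ S_e\le N\mu_e/2\}$. This variable vanishes unless $\mu<1/4$, in which case $b\ge ce^{-t^2}/t$. The function $\nu e^{-N\nu^2/8}$ decreases for $\nu\ge2/\sqrt N$, and $4\mu\ge2/\sqrt N$. Hoeffding's inequality therefore gives $\mathbb E\,\xi_e\le4\mu e^{-2t^2}\le C\mu b/t$. ∎

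### Proof of Proposition 6

The full sample has size $N$ or $N+1$. Let $S'_e$ be the corresponding sum, so that $|S'_e-S_e|\le1$. We first show that
$$\mathbb P\{S'_e\le x\}\le Cb\,e^{\mu x}\qquad\text{for }x<1/(2\mu).\tag{7}$$
If $\mu\le1/2$, this follows from Lemma 10(i), since $\mu\le\theta\le2\mu\le1$.

If $\mu>1/2$, then $\mu_e\ge\mu$ and $x<1$. By parity, we may replace $x$ by $\min(x,-1)$ for sample size $N$, and by $\min(x,0)$ for sample size $N+1$. In the first case Lemma 10(i) gives (7) directly. In the second, we condition on the last sign $X$, apply Lemma 10(i), and use $\mathbb E\,e^{\theta(1-X)}\le1+\mu\le2$.

Let $Z=\sum_e(1-2\mu S'_e)_+$. Integrating (7) gives $\mathbb EZ\le CMb$.

Put $I=I(\widehat\sigma_N)$. Comparing the empirical risk of $\widehat\sigma_N$ with that of the identity yields $\sum_{e\in I}S'_e\le0$. Hence
$$|I|\le Z,\qquad\sum_{e\in I}(S'_e)_+\le\sum_e(-S'_e)_+\le\frac Z{2\mu}.$$
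Lemma 10(ii) and $1/N\le2\mu$ now give
$$L(\widehat\sigma_N)-L^*\le8\mu Z+\frac Z{N\mu}+\sum_e\xi_e\le12\mu Z+\sum_e\xi_e.$$
The right-hand side has expectation at most $CM\mu b$. ∎

### Analysis of the Exchange Procedure

Write $D_i(\sigma)=|\sigma(i)-i|$ and $D(\sigma)=\sum_iD_i(\sigma)$. We use the inequality $|I(\sigma)|\le D(\sigma)$ of Diaconis and Graham (1977).

Let $W=\{e:S_e<0\}$ be the set of pairs that $T$ orients wrongly, and let $W_0$ be the corresponding set for $T_0$. Put $\Phi=\sum_{e\in W}\phi_e$. Part (i) of the next lemma is the argument of Coppersmith et al. (2006).

**Lemma 11** *(i) We have $D(\sigma_0)\le4|W_0|$.*

*(ii) If $\rho>0$ and $\rho^2\ge2|W_0|$, then $\sum_i(D_i(\sigma_0)-3\rho)_+\le|W_0|$.*

*Proof.* Let $s(i)$ be one plus the number of defeats of $i$ in $T_0$. Let $d_i$ be the number of pairs of $W_0$ that contain $i$. Then $|s(i)-i|\le d_i$ and $\sum_id_i=2|W_0|$.

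(i) A permutation that sorts $s$ minimizes $\sum_i|\sigma(i)-s(i)|$. The triangle inequality then gives $D(\sigma_0)\le2\sum_i|s(i)-i|\le4|W_0|$.

(ii) The set $H=\{i:d_i>\rho\}$ has at most $2|W_0|/\rho\le\rho$ elements, and $|s(j)-j|\le\rho$ for $j\notin H$. Therefore
$$\sigma_0(i)\le\#\{j:s(j)\le s(i)\}\le s(i)+2\rho.$$
Counting the items $j$ with $s(j)\ge s(i)$ gives $\sigma_0(i)\ge s(i)-2\rho$ in the same way. Thus $D_i(\sigma_0)\le d_i+2\rho$, and the sum in (ii) is at most $\sum_{i\in H}(d_i-|H|)$. This is at most the number of pairs of $W_0$ with exactly one item in $H$. ∎

**Lemma 12** *Condition on the sample and on $\sigma_0$.*

*(i) There is a random variable $A\ge0$ with $\mathbb EA\le2\Phi$ such that, for every convex $1$-Lipschitz function $\Psi$,*
$$\sum_i\Psi(\sigma_\zeta(i)-i)\le\sum_i\Psi(\sigma_0(i)-i)+A.$$

*(ii) For all $a,v>0$, with $\ell=\log(1+n/a)$,*
$$\mathbb E\,\#\{e\in I(\sigma_\zeta)\setminus W:\ \phi_e\ge v\}\le3\,\big(an+D(\sigma_0)+2\Phi\big)\sqrt{\ell/v}.$$

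*Proof.* Let $F(\sigma)=\sum_i\Psi(\sigma(i)-i)$.

(i) A pair $e=(i,j)\notin W$ is exchanged only when $\sigma(i)>\sigma(j)$. As in the classical rearrangement inequality, the exchange decreases $F$ by
$$\int_i^j\big[\Psi'(\sigma(i)-x)-\Psi'(\sigma(j)-x)\big]\,dx\ge0.\tag{8}$$
An exchange of a pair in $W$ increases $F$ by at most $2|\sigma(i)-\sigma(j)|$. Let $A$ be the sum of the latter quantities over all exchanges of pairs in $W$ during $[0,1]$. The distance cancels against the denominator of the rate, so $\mathbb EA\le2\Phi$.

(ii) Now take $\Psi(0)=\Psi'(0)=0$ and $\Psi''(x)=1/(a+|x|)$. On $[-n,n]$ we have $|\Psi'|\le\ell$ and $0\le\Psi(x)\le\ell|x|$. Define
$$g_e(\sigma)=\frac{j-i}{a+\max\{D_i(\sigma),D_j(\sigma)\}}.$$
The decrease (8) is the integral of $\Psi''(y-x)$ over $(x,y)\in[i,j]\times[\sigma(j),\sigma(i)]$. On this rectangle, $\sigma(j)-j\le y-x\le\sigma(i)-i$. The decrease is therefore at least $g_e(\sigma)(\sigma(i)-\sigma(j))$.

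It follows that the drift of $F$ in state $\sigma$ is at most
$$2\ell\Phi-\sum_{e\in I(\sigma)\setminus W}\phi_e\,g_e(\sigma).$$
Put $B=D(\sigma_0)+2\Phi$. Integrating over $[0,1]$, and using $F\ge0$ and $F(\sigma_0)\le\ell D(\sigma_0)$, we obtain
$$\mathbb E\sum_{e\in I(\sigma_\zeta)\setminus W}\phi_e\,g_e(\sigma_\zeta)\le\ell B.$$

Fix $\eta>0$. Among the pairs to be counted, those with $g_e(\sigma_\zeta)>\eta$ have expected number at most $\ell B/(\eta v)$. Charge each pair with $g_e(\sigma_\zeta)\le\eta$ to its more displaced item. Item $i$ receives at most $2\eta(a+D_i(\sigma_\zeta))$ charges. By (i) applied to the absolute value, $\mathbb ED(\sigma_\zeta)\le B$, so these pairs have expected number at most $2\eta(an+B)$. Taking $\eta=\sqrt{\ell/v}$ completes the proof. ∎

From now on, expectations are unconditional unless stated otherwise. Write $I=I(\sigma_\zeta)$ and $J(x)=\#\{e\in I:S_e>x\}$. Lemmas 11(i) and 12(i) give
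$$|I|\le4|W_0|+A.\tag{9}$$
By Lemma 10(i),
$$\mathbb EA\le2\,\mathbb E\Phi=2\gamma\sum_e\int_0^\infty4x^3\,\mathbb P\{S_e<-1-x\}\,dx\le CMb\,\gamma/\theta^4.\tag{10}$$

We apply Lemma 12(ii) with $a=bn$. Then $an\le4Mb$, and $\ell=\log(1+1/b)\le CN\theta^2$ by (6). If $S_e>x\ge1$, then $S_e\ge3$ by parity, so $\phi_e\ge\gamma(2x/3)^4$. Consequently, provided that $\mathbb E|W_0|\le CMb$ and $\gamma\le16\theta^4$,
$$\mathbb EJ(x)\le CMb\,\sqrt{N\theta^2/\gamma}\;x^{-2}\qquad\text{for all }x\ge1.\tag{11}$$

### Proof of Proposition 8

Here $W_0=W$, so $\mathbb E|W_0|\le CMb$ by Lemma 10(i). Also $\gamma/\theta^4\le t^{-4}\le16$. By (9) and (10), $\mathbb E|I|\le CMb$. If $\mu\ge1/4$, this finishes the proof, because the excess risk is at most $|I|\le4\mu|I|$.

If $\mu<1/4$, then $\theta\le2\mu$, and (11) gives $\mathbb EJ(x)\le CMb\,tN/x^2$. Since $2N\mu\ge1$,
$$\mathbb E\sum_{e\in I}(S_e)_+\le2N\mu\,\mathbb E|I|+\int_{2N\mu}^\infty\mathbb EJ(x)\,dx\le CMb\,N\mu\,(1+1/t).$$
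Summing Lemma 10(ii) over $I$ bounds the expected excess risk by $CM\mu b$. ∎

### Proof of Proposition 9

Now $\mu=2h$. Every margin is at least $\mu$, so $\mathbb E|W|\le Mb$. From (3) and (6),
$$\varepsilon\le\tfrac1{64},\qquad k=\varepsilon N\mu\ge2,\qquad\theta k\ge\varepsilon t^2=t^{4/3},\qquad K\le e^{4\varepsilon\Lambda}\le e^{\Lambda/16}.$$
Lemma 10(i) gives $\mathbb P\{S_e\le k\}\le CbK$. We call a nonnegative random variable *negligible* if its expectation is at most $C\varepsilon Mb$.

**Step 1: three negligible quantities.** The variable $A$ is negligible by (10), since $\gamma/\theta^4\le t^{-2}$.

The count $G=\#\{e:S_e<-k\}$ is negligible, since $\mathbb EG\le CMb\,e^{-\theta k/2}$.

Put $\rho=2\sqrt u=2n\varepsilon^2/K$, and call a pair $(i,j)$ *short* if $j-i\le2\rho/\varepsilon$. There are at most $4n^2\varepsilon/K$ short pairs. The number $V$ of short pairs with $S_e\le k$ is therefore negligible.

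**Step 2: close votes are rarely negatively correlated.** Let $\Gamma_{e,f}=\sum_lX^l_eX^l_f$. Define $Q_e=\#\{f\in U:\Gamma_{e,f}<0\}$ and $Q=\sum_{e\in U}Q_e$. We show that $Q/u$ is negligible.

Fix $e,f$ and put $Y_l=(X^l_e+X^l_f)/2\in\{-1,0,1\}$. These variables are independent and have mean at least $\mu$. Thus
$$\mathbb E\prod_l(1-\mu Y_l)\le(1-\mu^2)^N=e^{-2\Lambda}.$$
If $e,f\in U$ and $\Gamma_{e,f}<0$, then $\sum_lY_l\le k$, and fewer than $N/2$ of the $Y_l$ are nonzero. Since $1\mp\mu=e^{\mp\theta}/\cosh\theta$, the product is then at least $e^{-\theta k-\Lambda/2}$. Markov's inequality, (6) and $\cosh\theta\le e^{\theta k}$ give
$$\mathbb P\{e,f\in U,\ \Gamma_{e,f}<0\}\le e^{\theta k-3\Lambda/2}\le Cb\,tKe^{-\Lambda/2}.$$
Summing over $e,f$ and using $\Lambda\ge t^2/2$, we find
$$\mathbb EQ/u\le CMb\,t\varepsilon^{-4}K^3e^{-\Lambda/2}\le CMb\,t\varepsilon^{-4}e^{-5\Lambda/16}\le C\varepsilon Mb.$$

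**Step 3: samples with $|U|\ge u$.** Let $\mathbb E'$ denote expectation given the sample. The aligned tournament orients $f\in U$ according to the sign of $S_{e_0}\Gamma_{e_0,f}$. There are two possibilities.

- If $e_0\notin W$, then $|W_0|=G+Q_{e_0}$. By (9), $|I|\le4G+4Q_{e_0}+A$.
- If $e_0\in W$, then trivially $|W_0|\le|U|+G$ and $|I|\le|U|+G+J(k)$.

The second has conditional probability $|W\cap U|/|U|$, and $\mathbb E'Q_{e_0}\le Q/u$. Hence
$$\mathbb E'|W_0|\le|W|+G+Q/u,\qquad\mathbb E'|I|\le|W|+4G+4Q/u+\mathbb E'[A+J(k)].\tag{12}$$

On all other samples $W_0=W$, so $\mathbb E|W_0|\le CMb$. We may therefore use (11), which becomes $\mathbb EJ(x)\le CMb\,N/x^2$. Since $N/k^2=(\varepsilon t)^{-2}=\varepsilon$, the count $J(k)$ is negligible, and
$$\mathbb E\sum_{e\in I,\ S_e>k}S_e=k\,\mathbb EJ(k)+\int_k^\infty\mathbb EJ(x)\,dx\le Ck\,\varepsilon Mb.\tag{13}$$

**Step 4: samples with $|U|<u$.** Here $W_0=W$ and $|W|\le u+G$. By (9), $|I|\le4u+4G+A$. If $G+A>u$, this gives $|I|\le8(G+A)$.

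Suppose instead that $G+A\le u$. Then $2|W|\le\rho^2$ and $|I|\le2\rho^2$. Write $D_i=D_i(\sigma_\zeta)$. Lemma 11(ii), followed by Lemma 12(i) with $\Psi(x)=(|x|-3\rho)_+$, yields
$$\sum_i(D_i-3\rho)_+\le|W|+A.$$

Fix an item $i$. Let $m_+$ and $m_-$ count the inversions that it forms with larger and with smaller items, respectively. Then $|m_+-m_-|=D_i$. Each of these larger items is inverted with each of these smaller items, so $m_+m_-\le|I|$. Item $i$ therefore belongs to at most $D_i+2\sqrt{|I|}\le D_i+3\rho$ inversions.

Every inversion $(i,j)$ satisfies $D_i+D_j>j-i$. If it is not short, one of its items thus has displacement greater than $\rho/\varepsilon$. The number of such inversions is at most
$$\sum_{i:\,D_i>\rho/\varepsilon}(D_i+3\rho)\le\frac{1+3\varepsilon}{1-3\varepsilon}\sum_i(D_i-3\rho)_+\le(1+7\varepsilon)(|W|+A).$$
There are at most $V+J(k)$ short inversions. So, whatever the value of $G+A$,
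$$|I|\le(1+7\varepsilon)|W|+8(G+A)+V+J(k).$$
Together with (12) and $\mathbb E|W|\le Mb$, this proves
$$\mathbb E|I|\le(1+C\varepsilon)Mb.\tag{14}$$

**Step 5: from inversions to excess risk.** For $s\le k\le N\mu/2$ in the support of $S$, and $\mu\le\nu<1$,
$$\frac{d}{d\nu}\log\mathbb P_\nu\{S=s\}=\frac{s-N\nu}{1-\nu^2}\le-\frac{N\mu}{2(1-\mu^2)}\le-\frac{N\theta}2.$$
The proof of Lemma 10(i) gives $\mathbb P_\mu\{S\le k\}\le CbK$. Suppose that $\mu_e=(1+y)\mu$ with $y>6\varepsilon$. Then $K\le e^{yN\mu\theta/3}$, and
$$\mu_e\,\mathbb P\{S_e\le k\}\le C\mu b\,(1+y)Ke^{-yN\mu\theta/2}\le C\mu b\,(1+y)e^{-yt^2/6}\le C\varepsilon\mu b.\tag{15}$$

Finally, split the inverted pairs according to their margin and to whether $S_e>k$. Lemma 10(ii) gives
$$\sum_{e\in I}\mu_e\le(1+6\varepsilon)\mu|I|+\sum_{e:\,\mu_e>(1+6\varepsilon)\mu}\mu_e\,\mathbb I\{S_e\le k\}+\sum_{e\in I,\ S_e>k}\Big(4\mu+\frac{2S_e}N\Big)+\sum_e\xi_e.$$
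By (14), the first term has expectation at most $(1+C\varepsilon)M\mu b$. Each of the other three has expectation at most $C\varepsilon M\mu b$. This follows from (15) for the second term, from (13) and the bound on $J(k)$ for the third, and from Lemma 10(ii) for the fourth. Since $\mu b\le r_N(h)$, the proposition is proved. ∎

### Proof of Theorem 3

For the lower bound, fix $\nu>0$ in $[2h,1]$. Let $\mathrm{id}$ be the identity and $\mathrm{rev}$ its reverse. The two laws
$$P_\pm=\frac{1\pm\nu}2\,\delta_{\mathrm{id}}+\frac{1\mp\nu}2\,\delta_{\mathrm{rev}}$$
belong to $\mathcal P(h)$. The excess risk of $\sigma$ is $\nu\,d_\tau(\sigma,\mathrm{id})$ under $P_+$, and $\nu(M-d_\tau(\sigma,\mathrm{id}))$ under $P_-$.

Given an estimator $\sigma_N$, consider the test that chooses $P_-$ with probability $d_\tau(\sigma_N,\mathrm{id})/M$. Its average error is at least that of the likelihood ratio test, which is $b_N(\nu)$. The two expected excess risks of $\sigma_N$ therefore average at least $M\nu b_N(\nu)$. Maximizing over $\nu$ gives the lower bound.

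For the upper bound, we may assume that $N$ is odd. Indeed, for even $N$, discarding one observation preserves $r_N$ and changes $Nh^2$ by a factor of at most two. We use Proposition 9 if $2h\sqrt N\ge512$. Otherwise $(1+Nh^2)^{-1/3}\ge c$, and Proposition 8 suffices. The running time was bounded in Section 4.3, and the explicit formulas follow from Lemma 2. ∎

### Proof of Remark 5

Let $\nu\in(0,1)$ attain the maximum in $r_3(h)$. The law $P_\sigma=\nu\delta_\sigma+(1-\nu)\mathrm{Unif}(\mathfrak S_n)$ lies in $\mathcal P(h)$, and its excess risk function is $\nu\,d_\tau(\cdot,\sigma)$. Draw $\sigma$ uniformly. The posterior weight of $\sigma$ is proportional to $w^{m(\sigma)}$, where $m(\sigma)$ is its multiplicity in the sample and $w=1+\nu\,n!/(1-\nu)>1$.

Let $x_e(\sigma)=\pm1$ be the orientation of the pair $e$ in $\sigma$. Since $\sum_\sigma x_e(\sigma)=0$, the posterior mean of $x_e$ has the sign of $\sum_\sigma(w^{m(\sigma)}-1)x_e(\sigma)$. Three distinct observations receive equal weights in this sum, and a repeated observation outweighs any other. In all cases the sum is nonzero and has the sign of the majority.

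Among rules with values in the set of tournaments, $T$ is therefore the unique Bayes rule, and its risk is $Mr_3(h)$. For $n\ge3$ it contains a cycle with positive probability. The Bayes risk over rules with values in $\mathfrak S_n$ is thus strictly larger, and so is $\mathcal R_{n,3}(h)$. ∎

## References

Achab, M., Korba, A., and Clémençon, S. (2019). Dimensionality reduction and (bucket) ranking: a mass transportation approach. In *Proceedings of ALT*. arXiv:1810.06291.

Ailon, N. and Mohri, M. (2008). An efficient reduction of ranking to classification. In *Proceedings of COLT*. arXiv:0710.2889.

Bahadur, R. R. (1960). Some approximations to the binomial distribution function. *Annals of Mathematical Statistics*, 31:43–54.

Braverman, M. and Mossel, E. (2008). Noisy sorting without resampling. In *Proceedings of SODA*.

Caragiannis, I., Procaccia, A. D., and Shah, N. (2013). When do noisy votes reveal the truth? In *Proceedings of EC*.

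Carmel, A. and Krauthgamer, R. (2026). Coresets for $k$-means: When does uniform sampling suffice? arXiv:2610.31491.

Clémençon, S. and Irurozki, E. (2026). Beyond Kemeny medians: Consensus ranking distributions. Definition, properties and statistical learning. arXiv:2602.10640.

Clémençon, S., Korba, A., and Sibony, E. (2018). Ranking median regression: Learning to order through local consensus. In *Proceedings of ALT*. arXiv:1711.00070.

Coppersmith, D., Fleischer, L., and Rudra, A. (2006). Ordering by weighted number of wins gives a good ranking for weighted tournaments. In *Proceedings of SODA*, pages 776–782.

Diaconis, P. and Graham, R. L. (1977). Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society, Series B*, 39:262–268.

Dwork, C., Kumar, R., Naor, M., and Sivakumar, D. (2001). Rank aggregation methods for the Web. In *Proceedings of WWW*, pages 613–622.

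Gavenčiak, T., Geissmann, B., and Lengler, J. (2018). Sorting by swaps with noisy comparisons. arXiv:1803.04509.

Kemeny, J. G. (1959). Mathematics without numbers. *Daedalus*, 88.

Kenyon-Mathieu, C. and Schudy, W. (2007). How to rank with few errors. In *Proceedings of STOC*.

Korba, A., Clémençon, S., and Sibony, E. (2017). A learning theory of ranking aggregation. In *Proceedings of AISTATS*, PMLR 54.

Mao, C., Weed, J., and Rigollet, P. (2018). Minimax rates and efficient algorithms for noisy sorting. In *Proceedings of ALT*. arXiv:1710.10388.

Olesker-Taylor, S. (2025). A randomised approach to distributed sorting. arXiv:2502.05082.

Yang, H. and Yuan, M. (2026). Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.
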